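# Certifying Policies from Occupancy Measures in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how good a policy can be guaranteed when all that is known about the dynamics of a Markov decision process is the occupancy measures of some base policies. Banijamali et al. (2018) use such data by minimizing a convex surrogate over the affine combinations of these measures, which they call the dual space. We show that this relaxation is optimal, instance by instance. Take any ergodic process with state costs and a long effective horizon $H$, and append to its state an irrelevant label, with a number of values that depends only on the transition kernel. For every set of base policies, there is a kernel with exactly the same occupancy measures in which no policy beats the minimum of the surrogate with penalty $\Omega(H)$. Conversely, the minimum with penalty $H$ can always be guaranteed. We also find a threshold for evaluation. The data nearly determine the cost of a fully randomized policy that lies much closer than $H^{-1/2}$ to the dual space. A policy that lies much farther away can have essentially any cost, even if it is a mixture of two almost identical base policies.

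## 1 Introduction

A controlled system has often been operated under several policies before anyone tries to optimize it. A compact record of each run is its occupancy measure, which says how often each action was taken in each state. This record omits what happened next, so many transition kernels are consistent with it. We would like to know which new policies can be certified from the record alone.

Banijamali et al. (2018) give one way to use these data. They show that finding the best mixture of the base policies, the *primal* problem, is NP-hard. They then search a *dual space* of affine combinations of the occupancy measures, with a penalty on negative entries, following Abbasi-Yadkori et al. (2014). The search is convex and needs no further interaction with the system. The dual space is presented as a concession to tractability, and it is very small: with $m$ base policies its dimension is at most $m-1$. One might expect a method with unlimited computation to extract much more from the same data.

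In this paper we show that, for ergodic problems with long horizons, it cannot. Call a kernel a *twin* if it reproduces the occupancy measures of all base policies. We allow the state to carry a label that is pure noise in the true system. We construct a single twin in which every policy costs at least the value of the surrogate with a penalty of order $H$ (Theorem 4.2). For fixed base policies and a long enough horizon, the dual solution is an exactly optimal policy of that twin. We then show that the cost of an individual policy goes from determined to arbitrary at distance of order $H^{-1/2}$ from the dual space (Theorem 4.3).

To see the idea, consider a queue that has been run at two service rates. A policy outside the dual space is exposed by some statistic of the state and action, which has mean zero under both base policies and nonzero mean under the new one. A twin can use the label to keep a randomized running total of this statistic. Under the base policies the total has no drift. Under the new policy it drifts to the end of its range, where the twin lets long queues persist. The difficulty is to leave no trace of this in the data. The label must be exactly uniform, and exactly independent of the state and action, under every base policy at once.

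Earlier analyses of the dual space give upper bounds on cost and sample complexity (Abbasi-Yadkori et al., 2014; Banijamali et al., 2018; Badiei Khuzani et al., 2019). Our upper bound is the known one up to a constant. The contribution is the converse, which covers all policies and all sets of base policies, and for which we know of no precedent. Work on off-policy evaluation with several behavior policies (Chen et al., 2019), and on intervals for policy values (Jiang and Huang, 2020; Kallus and Zhou, 2020), uses observed transitions. Kumar et al. (2015) recover a chain from its stationary distribution, given a graph and a parametric form. Our question is a robust control problem with a non-rectangular uncertainty set, a class in which even policy evaluation is NP-hard in general (Wiesemann et al., 2013).

The construction borrows three ideas. Fixing an opponent's payoff through a linear identity is the principle of equalizer strategies (Boerlijst et al., 1997; Press and Dyson, 2012). Using a promised future payoff as a state variable comes from repeated games (Abreu et al., 1990). Hiding structure among copies of a state is familiar from lower bounds in offline reinforcement learning (Foster et al., 2022).

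### 1.1 Notation

We write $[n]=\{1,\dots,n\}$, $[v]_+=\max(v,0)$ and $[v]_-=\min(v,0)$. Inequalities and products between functions are pointwise, and $\xi^\top f$ is the inner product. A function of the state is also regarded as a function of the state-action pair. For a kernel $P$, we write $(PV)(x,a)=\sum_{x'}P(x'|x,a)V(x')$. The total mass of a nonnegative vector $\sigma$ is $|\sigma|$.

## 2 Preliminaries

Let $\langle\mathcal X,\mathcal A,c,P,\alpha,\gamma\rangle$ be a finite Markov decision process (MDP) with costs in $[0,1]$, initial distribution $\alpha$ and effective horizon $H=1/(1-\gamma)$. A policy $\pi$ may be randomized and history-dependent. Its occupancy measure and cost are
$$\mu_\pi(x,a)=(1-\gamma)\sum_{k\ge0}\gamma^k\,\mathbb P(x_k=x,\,a_k=a),\qquad J(\pi)=\mu_\pi^\top c .$$
Every occupancy measure $\xi$ satisfies the flow equation
$$\sum_a\xi(\cdot,a)=(1-\gamma)\alpha+\gamma P^\top\xi, \tag{1}$$
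or equivalently
$$\xi^\top(\gamma PV-V)=-(1-\gamma)\alpha^\top V\quad\text{for all }V:\mathcal X\to\mathbb R. \tag{2}$$
Conversely, a nonnegative solution of the form $\nu(x)\pi(a|x)$ is the occupancy measure of the stationary policy $\pi$ (Puterman, 1994, Section 6.9).

We call $P$ *ergodic* if every stationary policy induces an irreducible chain. We call $c$ a *normalized state cost* if it does not depend on the action, and has minimum $0$ and maximum $1$.

Fix stationary base policies $\pi_1,\dots,\pi_m$, with occupancy measures $\mu_i$ and state marginals $\nu_i$. The *dual space* consists of the vectors $\xi_\theta=\sum_i\theta_i\mu_i$ with $\sum_i\theta_i=1$. We impose no bound on the norm of $\theta$. Each $\xi_\theta$ satisfies (1) and defines a policy $\pi_\theta(a|x)\propto[\xi_\theta(x,a)]_+$, taken to be uniform at states with no positive entry. For a penalty $\Lambda\ge1$, the surrogate of Banijamali et al. (2018) and its minimum are
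$$\mathcal L_\Lambda(\theta)=c^\top\xi_\theta+\Lambda U(\theta),\qquad U(\theta)=\sum_{x,a}\big|[\xi_\theta(x,a)]_-\big|,\qquad \ell(\Lambda)=\min_\theta\mathcal L_\Lambda(\theta).$$
Also let $\ell(\infty)=\min\{c^\top\xi_\theta:\xi_\theta\ge0\}$. These are linear programs with values in $[0,1]$. Since $\Lambda U(\theta)=\max_{0\le s\le\Lambda}(-s^\top\xi_\theta)$, duality gives
$$\ell(\Lambda)=\max\big\{t:\ \mu_i^\top(c-s)=t\text{ for all }i,\text{ for some }0\le s\le\Lambda\big\}. \tag{3}$$
The same formula holds for $\Lambda=\infty$.

Now append to the state a label in $[n]$, drawn uniformly and independently at each step. Costs and base policies ignore the label. The initial distribution becomes $\tilde\alpha(x,j)=\alpha(x)/n$, and the occupancy measures become $\mu_i(x,a)/n$. This changes neither the optimal cost, nor the surrogate, nor the overlap between the base policies.

An *$n$-twin* is any kernel $\tilde P$ on $\mathcal X\times[n]$ under which, starting from $\tilde\alpha$, every base policy has this same occupancy measure. A method that sees only $c$, $\tilde\alpha$, $\gamma$, the base policies and their occupancy measures cannot distinguish twins. The best cost it can guarantee is therefore
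$$\Gamma_n=\inf_\pi\ \sup_{n\text{-twins }\tilde P}J_{\tilde P}(\pi),$$
where $\pi$ ranges over all policies, including those that look at labels and histories.

## 3 Impossibility Result

In this section we turn a linear identity satisfied by the base policies into a twin that imposes a related identity on every policy. We assume for now that each transition has some chance of restarting at an initial state, an expensive state or a cheap state. Section 4 replaces this assumption by ergodicity.

**Theorem 3.1.** *Let $\kappa,\Delta>0$ and $t\in\mathbb R$, and let $\rho_+,\rho_-$ be distributions on $\mathcal X$ with supports $\mathcal X_+,\mathcal X_-$. Suppose that*
$$P(\cdot|x,a)\ge\kappa(\alpha+\rho_++\rho_-)\quad\text{for all }(x,a),$$
*that $c\ge t+\Delta$ on $\mathcal X_+\times\mathcal A$, and that $c\le t-\Delta$ on $\mathcal X_-\times\mathcal A$. Let $s,\psi$ be functions on $\mathcal X\times\mathcal A$ with $0\le s\le\Lambda$ and $\|\psi\|_\infty\le\Psi$, where $\Lambda\ge0$ and $\Psi\ge1$, such that*
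$$\mu_i^\top(c-s+\psi)=t\quad\text{for all }i\in[m]. \tag{4}$$
*Put $L=\lceil30\Psi/(\kappa\Delta)\rceil$ and $n=2L+2$. If $H\ge10^7\,\Psi(\Psi+\Lambda)/(\kappa\Delta)^4$, then there are an $n$-twin $\tilde P$ and a function $\chi\ge0$ on its states such that every policy $\pi$, with occupancy measure $\tilde\mu_\pi$ in the twin, satisfies*
$$J_{\tilde P}(\pi)=t+\tilde\mu_\pi^\top\big(\chi\,(s-\psi)\big).$$

*Proof.* Set
$$K=\frac{30\Psi}{\kappa},\qquad\lambda=\frac{\Psi}{n^2},\qquad D=\lambda H,\qquad h=\frac{1-\gamma}{\gamma}.$$
The hypotheses force $\kappa\le1/3$ and $\Delta\le1/2$. Hence $180\Psi\le L\le31\Psi/(\kappa\Delta)$, $n\le3L$ and $K\le L\Delta\le L/2$. The bound on $H$ then gives
$$\gamma\ge\tfrac12,\qquad hn\le\kappa,\qquad\kappa D\ge25L+3\Lambda. \tag{5}$$

*Step 1: the kernel.* Divide the $n$ labels of each state $x$ among levels $z=0,\dots,L$, with $b_z(x)$ labels at level $z$:

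- if $x\in\mathcal X_+$, level $L$ has $L+2$ labels and every other level has one;
- if $x\in\mathcal X_-$, level $0$ has $L+2$ labels and every other level has one;
- otherwise, every level has two labels.

Let $B_z=\sum_{y\ge z}b_y$, so that $B_0=n$ and $B_{L+1}=0$. Let $\sigma=\kappa(\alpha+\rho_++\rho_-)$ and $R(\cdot|x,a)=P(\cdot|x,a)-\sigma$. The rows of $R$ are nonnegative and sum to $1-3\kappa$. Define
$$\sigma_z=\sigma-h(b_z-1)\alpha,\qquad r_z=3\kappa-h(b_z-1).$$
By (5), $\sigma_z\ge\kappa(\rho_++\rho_-)$ and $r_z\ge2\kappa$.

From state $x$ at level $z$, under action $a$, the twin makes one of the following moves. The probability of a move is its weight divided by $b_z(x)$.

| Move | Weight |
|---|---|
| go to $x'$ at level $z$ | $R(x'\mid x,a)$ |
| wait at $x$ at level $z$ | $(b_z(x)-1)/\gamma$ |
| restart at level $z+1$ | $p_z(x,a)/(\gamma D)$ |
| restart at level $z-1$ | $q_z(x,a)/(\gamma D)$ |
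| restart at level $z$ | $r_z(x)-(p_z+q_z)(x,a)/(\gamma D)$ |

A restart at level $y$ draws the state from $\sigma_y/|\sigma_y|$. After every move, the label is uniform among the labels of the new state at the new level. The weights sum to $b_z(x)$, because $1/\gamma=1+h$.

To define $p_z$ and $q_z$, we use the potential $V(x,z)=Dz+v_z(x)$, where
$$v_L=K\Big(\mathbf 1_{\mathcal X_+}-\frac{\sigma_L(\mathcal X_+)}{|\sigma_L|}\Big),\qquad v_0=-K\Big(\mathbf 1_{\mathcal X_-}-\frac{\sigma_0(\mathcal X_-)}{|\sigma_0|}\Big),$$
and $v_z=0$ at the other levels. Thus $\|v_z\|_\infty\le K$ and $\sigma_z^\top v_z=0$. Write
$$\bar V=(1-\gamma)\tilde\alpha^\top V=\frac\lambda n\sum_{z=1}^L\alpha^\top B_z+\frac{1-\gamma}{n}\sum_{z=0}^L(\alpha b_z)^\top v_z, \tag{6}$$
and let
$$G_z=b_z(c-t)+\gamma Rv_z-v_z,\qquad E_z=b_z(\bar V-\lambda z),\qquad F_z=\lambda(B_z-\alpha^\top B_z).$$
Finally, set $p_L=0$ and
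$$W=-\frac1L\sum_{y=0}^L(G_y+E_y+F_{y+1}),$$
$$q_z=(L-z)W+\sum_{y=z}^L(G_y+E_y+F_{y+1})\qquad(0\le z\le L), \tag{7}$$
$$p_z=q_{z+1}+F_{z+1}+W+\frac nL(s-\psi)\qquad(0\le z<L). \tag{8}$$
Then $q_0=0$, so no move leaves the range of levels.

*Step 2: the weights are nonnegative.* Since $K\le D$, we have $|\bar V-\lambda z|\le\lambda L+K/H\le\lambda n/2$. Also $|F_z|\le\lambda n$ and $F_{L+1}=0$. Therefore, pointwise,
$$\sum_{z=0}^L\big(|E_z|+|F_{z+1}|\big)\le\lambda n^2=\Psi,\qquad\sum_{z=0}^L|G_z|\le n+4K\le5L.$$
It follows that $|W|\le6$ and $q_z\le12L$.

Let $\beta=\sigma_L(\mathcal X_+)/|\sigma_L|$, which is at least $1/3$. Since $v_L\ge-K\beta$,
$$\gamma Rv_L-v_L\ge-(1-3\kappa)K\beta+K\beta-K\mathbf 1_{\mathcal X_+}\ge30\Psi-K\mathbf 1_{\mathcal X_+}.$$
On $\mathcal X_+$ we have $b_L(c-t)\ge L\Delta\ge K$, and elsewhere $b_L(c-t)\ge-2$. Hence $G_L\ge28\Psi$. By symmetry, $G_0\le-28\Psi$.

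Put $q_z^\circ=(L-z)W+\sum_{y\ge z}G_y$, so that $|q_z-q_z^\circ|\le\Psi$. The functions $G_1,\dots,G_{L-1}$ coincide, so $q^\circ_z$ is affine in $z$ for $1\le z\le L$. At the two ends of this range,
$$q_L^\circ=G_L\ge28\Psi,\qquad q_1^\circ=q_0^\circ-G_0-W\ge-\Psi+28\Psi-6\ge21\Psi.$$
Thus $q_z\ge20\Psi$ for $1\le z\le L$. By (8), $10\Psi\le p_z\le13L+3\Lambda$ for $0\le z<L$. By (5),
$$p_z+q_z\le25L+3\Lambda\le\kappa D\le\gamma Dr_z.$$
So $\tilde P$ is a transition kernel.

*Step 3: the kernel is a twin.* Using (6) and $\sum_z zb_z=\sum_{z\ge1}B_z$, we get
$$-LW=n(c-t)+\sum_{z=0}^L\Big(\gamma Rv_z-v_z+(1-\gamma)(\alpha b_z)^\top v_z\Big).$$
By (2) and $\sigma_z^\top v_z=0$,
$$\mu_i^\top(\gamma Rv_z-v_z)=-(1-\gamma)\alpha^\top v_z-\gamma\sigma^\top v_z=-(1-\gamma)(\alpha b_z)^\top v_z .$$
So each term of the sum has mean zero under $\mu_i$, and (4) yields
$$\mu_i^\top\Big(W+\frac nL(s-\psi)\Big)=0. \tag{9}$$

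We check that the measure giving mass $\mu_i(x,a)/n$ to each label satisfies the flow equation of $\tilde P$. Multiply all masses by $n$. Then each move carries a flow equal to $\mu_i(x,a)$ times its weight. By (8) and (9), the net flow from level $z-1$ to level $z$ is
$$\frac{\mu_i^\top(p_{z-1}-q_z)}{\gamma D}=\frac{\mu_i^\top F_z}{\gamma D}=h(\nu_i-\alpha)^\top B_z.$$
The last expression also gives the correct value, zero, for $z=0$ and $z=L+1$. Hence the total flow that restarts at level $z$ is
$$\nu_i^\top r_z+h(\nu_i-\alpha)^\top b_z=3\kappa-h\alpha^\top(b_z-1)=|\sigma_z|.$$
The inflow to the states at level $z$, multiplied by $\gamma$, is therefore
$$\gamma R^\top\mu_i+(b_z-1)\nu_i+\gamma\sigma_z=b_z\big(\nu_i-(1-\gamma)\alpha\big),$$
where we used (1). This inflow is shared equally among the $b_z$ labels, which is the required flow equation.

*Step 4: the cost of an arbitrary policy.* A restart at level $y$ leads to expected potential $Dy$, because $\sigma_y^\top v_y=0$. Summing over the moves from level $z$ gives
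$$b_z\,\gamma\tilde PV=\gamma Dzb_z+p_z-q_z+\gamma Rv_z+(b_z-1)v_z.$$
Consequently,
$$b_z\big(c+\gamma\tilde PV-V+\bar V-t\big)=G_z+E_z+p_z-q_z.$$
By (7) and (8), the right side is $(n/L)(s-\psi)$ for $z<L$ and zero for $z=L$. Set $\chi=n/(Lb_z)$ at levels $z<L$ and $\chi=0$ at level $L$. Then
$$c+\gamma\tilde PV-V+\bar V=t+\chi\,(s-\psi).$$
Averaging under $\tilde\mu_\pi$ and applying (2) in the twin proves the theorem. ∎

**Remarks:**

1. With $\psi=0$, every policy costs at least $t$ in the same twin. Learning after deployment cannot help, and neither can being told the kernel.
2. The bounds on $n$ and $H$ do not involve the numbers of states, actions or base policies. They do not deteriorate when the measures $\mu_i$ are nearly linearly dependent.
3. If all entries of $R$ are positive, then the twin is ergodic, because every action can lead to each adjacent level. This holds in all applications below, so knowing that the system is ergodic does not help.

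## 4 Optimality of the Convex Relaxation

In this section we combine Theorem 3.1 with the surrogate. We begin with the guarantee. Up to a factor of three in the penalty, it follows from the bound of Abbasi-Yadkori et al. (2014) used by Banijamali et al. (2018). We include a short proof.

**Lemma 4.1.** *For every $\theta$ and every twin $\tilde P$, we have $J_{\tilde P}(\pi_\theta)\le\mathcal L_H(\theta)$. In particular, $\Gamma_n\le\ell(H)$ for all $n$.*

*Proof.* Let $\xi$ be $\xi_\theta$ spread uniformly over the labels. It satisfies the flow equation of $\tilde P$. Let $V$, with values in $[0,H]$, be the unnormalized value function of $\pi_\theta$ in the twin. Let $A=c+\gamma\tilde PV-V$ be its advantage function, so that $A\le1+\gamma H=H$. At each state $A$ has mean zero under $\pi_\theta$, so $[\xi]_+^\top A=0$. By (2), $\xi^\top A=c^\top\xi-J_{\tilde P}(\pi_\theta)$. Hence
$$J_{\tilde P}(\pi_\theta)=c^\top\xi-[\xi]_-^\top A\le c^\top\xi_\theta+HU(\theta). \tag{10}$$
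∎

Let $\hat\theta$ minimize $\mathcal L_H$, and let $\pi_{\min}$ be the smallest positive action probability of any base policy. When costs depend on the action there is a second, trivial guarantee: always taking the cheapest action costs at most $c^\circ=\max_x\min_ac(x,a)$. Our main result says that there is essentially no third.

**Theorem 4.2.** *Let $P$ be ergodic. There are $n$, $H_0$ and $\delta>0$, depending only on $P$, such that (a) and (b) hold for every $H\ge H_0$, every initial distribution, every finite set of base policies and every normalized state cost.*

*(a) There is an $n$-twin in which every policy has cost at least $\ell(\delta H)$. Thus*
$$\ell(\delta H)\le\Gamma_n\le\ell(H).$$

*(b) If $H\ge H_0/\pi_{\min}$, then $\pi_{\hat\theta}$ is an optimal policy of this twin, and*
$$\Gamma_n=\min\{c^\top\xi_\theta:\xi_\theta\ge0\}.$$

*(c) Let $\varepsilon>0$, and allow the constants to depend on $\varepsilon$ as well. Then, for arbitrary costs $c(x,a)\in[0,1]$,*
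$$\min\{\ell(\delta H),c^\circ\}-\varepsilon\le\Gamma_n\le\min\{\ell(H),c^\circ\},$$
*and a single $n$-twin gives the lower bound for all policies.*

The next theorem concerns individual policies. For a stationary policy $\pi$ on $\mathcal X$, let
$$d(\pi)=\min_\theta\|\mu_\pi-\xi_\theta\|_1$$
be its distance from the dual space in the true MDP.

**Theorem 4.3.** *(a) Let $P$ be ergodic, let $c$ be a normalized state cost, and let $\Delta\in(0,1/2]$. There is $C=C(P,\Delta)$ with the following property. If $d(\pi)\ge C/\sqrt H$, then for some $n\le C/d(\pi)$ and every $t\in[\Delta,1-\Delta]$, there is an $n$-twin in which $\pi$ has cost exactly $t$.*

*(b) In any MDP, if all entries of $\mu_\pi$ are at least $\mu_{\min}>0$, then every twin satisfies*
$$|J_{\tilde P}(\pi)-J(\pi)|\le 2\,d(\pi)\sqrt H/\mu_{\min}.$$

To apply Theorem 3.1 we need restarts, which a sparse kernel such as that of a queue does not have. The following lemma shows that occupancy measures cannot reveal their absence.

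**Lemma 4.4.** *If $P$ is ergodic, there are $\kappa>0$ and $H_1\ge2$, depending only on $P$, with the following property. For every $H\ge H_1$ and every $\alpha$, there is a kernel $P'$ on $\mathcal X$, with all entries greater than $3\kappa$, under which every stationary policy has the same occupancy measure as under $P$.*

*Proof.* We first find functions $g_y:\mathcal X\to\mathbb R$, one for each $y\in\mathcal X$, such that
$$\sum_yg_y=0,\qquad(Pg_y)(x,a)>g_y(x)\quad\text{for all }x\ne y\text{ and all }a. \tag{11}$$
Motzkin's transposition theorem states that if a system $Mg>0$, $Ng=0$ has no solution, then $M^\top\zeta=N^\top\omega$ for some $\omega$ and some nonzero $\zeta\ge0$. So if (11) fails, there are nonnegative vectors $\zeta_y$ on $\mathcal X\times\mathcal A$, not all zero, and a vector $\omega$ such that
$$\zeta_y(y,\cdot)=0,\qquad P^\top\zeta_y-\sum_a\zeta_y(\cdot,a)=\omega\qquad\text{for every }y.$$
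Evaluating at $y$ gives $\omega(y)\ge0$, and summing over states gives $\sum_y\omega(y)=0$. Thus $\omega=0$. Normalizing a nonzero $\zeta_y$ now gives a stationary policy with an invariant distribution that vanishes at $y$. This contradicts ergodicity, so (11) has a solution.

Scale the functions $g_y$ down until all entries of
$$Q(y|x,a)=\mathbf 1\{x=y\}+(Pg_y)(x,a)-g_y(x)$$
are positive. Define $P'$ by
$$\gamma P'(y|x,a)=\mathbf 1\{x=y\}-(1-\gamma)\alpha(y)+\Big(\gamma(Pg_y)(x,a)-g_y(x)+(1-\gamma)\alpha^\top g_y\Big).$$
The rows of $P'$ sum to one by (11). As $\gamma\to1$, $P'$ tends to $Q$ uniformly in $\alpha$, which provides $\kappa$ and $H_1$. By (2), the term in large parentheses has mean zero under every occupancy measure of $P$. Each such measure therefore satisfies (1) for $P'$. ∎

The kernels $P$ and $P'$ have the same twins, the same function $\ell$ and the same distances $d(\pi)$. Moreover, $P'(\cdot|x,a)>\kappa(\alpha+\rho_++\rho_-)$ for any distributions $\rho_\pm$. We can now prove both theorems.

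*Proof of Theorem 4.2.* The upper bounds follow from Lemma 4.1 and the definition of $c^\circ$. For the lower bounds, take $H_0\ge H_1$ and replace $P$ by $P'$. By (1), $\nu_i\ge3\gamma\kappa\ge\kappa$ for every $i$.

(a) Let $x_+$ and $x_-$ be states of cost $1$ and $0$. Let $t=\ell(\Lambda)$, where $\Lambda\ge2$. Then $t\le J(\pi_1)\le1-\nu_1(x_-)\le1-\kappa$. For any $\theta$, the vector $\xi_\theta$ has total mass one, so (1) gives
$$\sum_a\xi_\theta(x_+,a)\ge\gamma\big(3\kappa-U(\theta)\big)\ge\kappa-U(\theta).$$
Hence $c^\top\xi_\theta\ge\kappa-2U(\theta)$, and so $t\ge\kappa$.

Set $\delta=\kappa^8/(2\cdot10^7)$ and $\Lambda=\delta H$, and take $H_0\ge1/(\delta\kappa)$, so that $\Lambda\ge3$. Let $s$ attain the maximum in (3). Apply Theorem 3.1 with $\rho_\pm$ the point masses at $x_\pm$, and with $\Delta=\kappa$, $\psi=0$ and $\Psi=1$. Its condition on $H$ reads $2\Lambda\ge1+\Lambda$, which holds. In the resulting twin every policy costs at least $t$.

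(b) Let $s\ge0$ attain the maximum in (3) for $\Lambda=\infty$. We may take $s=0$ wherever all $\mu_i$ vanish. We have $\mu_i^\top s=J(\pi_i)-\ell(\infty)\le1$, and each positive entry of $\mu_i$ is at least $\kappa\pi_{\min}$. Therefore $s\le1/(\kappa\pi_{\min})\le\delta H$. By (3), $\ell(\delta H)=\ell(H)=\ell(\infty)$. The claim follows from (a) and Lemma 4.1.

(c) Assume $\varepsilon\le1/2$. Put $k=\lceil1/\varepsilon\rceil$, $\Lambda=\delta H$ and $t_0=\min\{\ell(\Lambda),c^\circ\}$, with $\delta$ to be chosen. If $t_0\le\varepsilon$ there is nothing to prove. Otherwise, take $s$ attaining (3) and let $s_0=s+\ell(\Lambda)-t_0$. Then $0\le s_0\le\Lambda+1$ and $\mu_i^\top(c-s_0)=t_0$.

Append a first label $j\in[k]$ to $P'$. All entries of the resulting kernel exceed $3\kappa/k$. Put
$$c'=c\,\mathbf 1\{j\ne1\},\qquad s'=s_0\,\mathbf 1\{j\ne1\},\qquad t=(1-1/k)\,t_0.$$
Then (4) holds for $c'$ and $s'$ with $\psi=0$. Let $x^\circ$ attain the maximum defining $c^\circ$. For all actions, $c'\ge t+\varepsilon/k$ at $(x^\circ,2)$, and $c'=0\le t-\varepsilon/k$ at $(x^\circ,1)$.

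Thus Theorem 3.1 applies with $\kappa/k$ in place of $\kappa$ and with $\Delta=\varepsilon/k$, once $\delta$ is small and $H_0$ is large in terms of $\kappa$ and $\varepsilon$. Combining the two labels gives a twin of $P$. Since $c\ge c'$, every policy in it costs at least $t\ge t_0-\varepsilon$. ∎

*Proof of Theorem 4.3.* Write $d=d(\pi)$, and note that $d\le2$.

(a) For large $C$ the hypothesis implies $H\ge H_1$, so we may replace $P$ by $P'$. Let $d_0$ be the $\ell_1$ distance from $\mu_\pi$ to the linear span of the $\mu_i$. A closest point has total mass within $d_0$ of one. Adding a multiple of $\mu_1$ to correct the mass shows that $d\le2d_0$. By duality of norms, there is a function $u$ with
$$\|u\|_\infty\le1,\qquad\mu_i^\top u=0\text{ for all }i,\qquad\mu_\pi^\top u=d_0.$$
Let $g=t-c+(J(\pi)-t)u/d_0$. Then $\mu_\pi^\top g=0$ and $\|g\|_\infty\le4/d$.

Let $f$ be the unnormalized value function of $\pi$ for the cost $g$ under $P'$, and put $\psi=g+\gamma P'f-f$. At every state, $\psi$ has mean zero under $\pi$. Also $(1-\gamma)\alpha^\top f=\mu_\pi^\top g=0$. By (2),
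$$\mu_i^\top\psi=\mu_i^\top g=t-\mu_i^\top c,$$
which is (4) with $s=0$.

The rows of $P'$ share a common part of mass at least $3\kappa$. The Bellman equation for $f$ therefore gives
$$\max f-\min f\le2\|g\|_\infty+(1-3\kappa)(\max f-\min f).$$
Together with $\alpha^\top f=0$, this yields $\|f\|_\infty\le\|g\|_\infty/\kappa$. So $\|\psi\|_\infty\le\Psi:=12/(\kappa d)$.

Apply Theorem 3.1 with $\Lambda=0$ and with point masses at states of cost $1$ and $0$. For large $C$, its condition on $H$ holds and $n\le C/d$. Since $\chi$ depends only on the state and label, $\tilde\mu_\pi^\top(\chi\psi)=0$. Hence $J_{\tilde P}(\pi)=t$.

(b) If $d\ge\mu_{\min}$ the claim is trivial. Otherwise a closest point $\xi_\theta$ is positive. Spread over the labels, it is the occupancy measure of $\pi_\theta$ in every twin.

Stop the twin after the action at an independent time $T$ with $\mathbb P(T=k)=(1-\gamma)\gamma^k$. The cost of a policy is then $\mathbb E\,c(x_T,a_T)$. By the chain rule, the relative entropy of the stopped trajectory under $\pi_\theta$, with respect to that under $\pi$, is
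$$H\sum_{x,a}\xi_\theta(x,a)\log\frac{\pi_\theta(a|x)}{\pi(a|x)}\le H\,\mathrm{KL}(\xi_\theta\|\mu_\pi)\le H\sum_{x,a}\frac{(\xi_\theta-\mu_\pi)^2}{\mu_\pi}\le\frac{Hd^2}{\mu_{\min}}.$$
Pinsker's inequality gives $|J_{\tilde P}(\pi)-c^\top\xi_\theta|\le d\sqrt{H/(2\mu_{\min})}$. Adding $|c^\top\xi_\theta-J(\pi)|\le d$ finishes the proof. ∎

The constants in Theorem 3.1 are explicit. Those for a general ergodic kernel pass through Lemma 4.4, where $\kappa$ may be very small, and we have not determined their best values. All the lower bounds concern methods that use only occupancy measures. Observed transitions, or structural knowledge of the system, can rule out the twins.

## 5 Examples

In this section we apply the results to a queue, and then show that neither ergodicity nor the labels can be dropped from Theorem 4.2.

### 5.1 Queuing Problem: Single Queue

The single queue of Banijamali et al. (2018) has a finite buffer, random arrivals, and a positive service rate under every action. It is therefore ergodic. Theorem 4.2(c) applies to their cost after rescaling, and parts (a) and (b) apply to the normalized queue length, which we use here.

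Take two state-independent base policies with different mean service rates, and a mixture $\pi_w=w\pi_1+(1-w)\pi_2$ with $0<w<1$. As $\gamma\to1$, the occupancy measures converge to the stationary ones. The limits of $\mu_1$ and $\mu_2$ are distinct, so $d(\pi_w)$ converges to the corresponding distance between the limits.

Suppose this distance were zero. The vectors $\pi_1(\cdot|x)$ and $\pi_2(\cdot|x)$ are linearly independent, so the stationary state distributions would satisfy $w\nu_w=\theta_1\nu_1$ and $(1-w)\nu_w=\theta_2\nu_2$. This forces $\nu_1=\nu_2$. But these are truncated geometric distributions with different ratios.

Hence $d(\pi_w)$ stays bounded away from zero. By Theorem 4.3, at long horizons the mixture takes every cost in $[\Delta,1-\Delta]$ in some twin, however close the two base policies are. The dual policy with $\theta=(w,1-w)$, in contrast, costs $wJ(\pi_1)+(1-w)J(\pi_2)$ in every twin. That mixing can reverse performance is Parrondo's paradox (Harmer and Abbott, 1999). Here the occupancy measures of an ordinary queue cannot exclude it.

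### 5.2 A Process That Is Not Ergodic

Start uniformly in one of two states $x_1,x_2$. Action $a\in\{+,-\}$ at $x_j$ leads to an absorbing state $y_{j,a}$. The cost is $1$ at $y_{1,-}$ and $y_{2,+}$, and $0$ elsewhere. Let $\pi_1$ be uniform. Let $\pi_2(\pm|x_j)=(1\pm j\beta)/2$ with $0<\beta<1/2$, and let $\pi_2$ be uniform elsewhere.

The ratio $\mu_2/\mu_1$ takes the four distinct values $1\pm j\beta$. Each is taken on one class of pairs, consisting of $(x_j,a)$ and the pairs at $y_{j,a}$. In a twin, the absorbing state with the largest ratio can receive flow only from its own class, and (1) requires all the flow of that class. Removing this class and repeating the argument determines every transition up to labels. A policy of cost zero is therefore certified, and $\Gamma_n=0$ for all $n$.

On the other hand, with $b=\theta_2\beta$, the vector $\xi_\theta$ gives the classes masses $(1\pm jb)/4$. For $\Lambda\ge1$ it follows that
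$$\mathcal L_\Lambda(\theta)\ge\frac\gamma4\big([1-b]_++[1+2b]_+\big)\ge\frac{3\gamma}8 .$$
Without ergodicity, the data can thus certify much more than the dual space.

### 5.3 A Process without Labels

Take a good state $x_-$ of cost $0$ and a bad state $x_+$ of cost $1$. From $x_+$ the next state is uniform. From $x_-$, actions $0$ and $1$ lead to $x_+$ with probabilities $1/4$ and $3/4$. This kernel is ergodic. Let
$$\pi_1(1|x_-)=\tfrac12,\qquad\pi_1(1|x_+)=0,\qquad\pi_2(1|x_-)=1,\qquad\pi_2(1|x_+)=\tfrac1{20}.$$
As $\gamma\to1$, the two costs tend to $1/2$ and $3/5$. For $\theta=(1+\tau,-\tau)$ with $\tau>0$, the pair $(x_+,1)$ contributes $\tau J(\pi_2)/20$ to $U(\theta)$. So for large $H$ and all $\Lambda\ge20$, we have $\ell(\Lambda)=J(\pi_1)=1/2+o(1)$.

Now take $\tau=1$. For large $H$, the only negative entry of $\xi_\theta$ is at $(x_+,1)$. Under any kernel on these two states, every stationary policy has $V(x_+)\ge V(x_-)$, so its advantages at $x_+$ are at most $1$. The identity in (10) gives
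$$\Gamma_1\le\tfrac25+\tfrac1{20}+o(1),$$
which is below $\ell(\delta H)$ for any fixed $\delta>0$ and large $H$. This improvement relies on there being only two states. By Theorem 4.2, it disappears once the state carries an irrelevant label with a suitable constant number of values.
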